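# A Sharp Threshold in the Test Set Size for Multifold Cross Validation of Sparse Unit-Weight Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether averaging over many training-test splits lets cross validation make do with smaller test sets. We answer this for Kearns' perceptron problem with weights restricted to 0 and 1. There are $m$ examples, the inputs are Gaussian of dimension $m^\kappa$ for a large constant $\kappa$, the target uses a fixed number of inputs, and labels are flipped at rate $0<\eta<1/2$. Hypotheses minimize training error, and cross validation chooses the number of nonzero weights between 1 and $m$. Let $t\le m/2$ be the size of *one* test set, and let $t^*=\log_2 m/(1-\mathcal H(\eta))$, where $\mathcal H$ is the binary entropy. For every data-independent splitting scheme that tests all examples equally often or has $t\to\infty$, we prove:

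- If $t$ is below $t^*$ by any constant factor, the generalization error of the selected hypothesis tends to $1/2$ in probability. In particular, leave-one-out does no better than guessing.
- If $t$ is above $t^*$ by any constant factor, the selected and retrained hypothesis equals the target with probability tending to 1.

The threshold is the same for one split as for all $\binom mt$ of them. Letting $\eta$ approach $1/2$, we deduce that the test term $\sqrt{\ln m/(2t)}$ of the single-split bound cannot be improved for any scheme, even in its constant, when $\ln m\ll t\le m^{o(1)}$. We also show that for a single split without retraining, no fixed test fraction is nearly optimal for all target complexities.

## 1 INTRODUCTION

Kearns [7] bounded the error of cross validation with one training-test split by three terms: an approximation rate, an estimation rate, and a test term of order $\sqrt{\log m/t}$. He expected similar tradeoffs for multifold cross validation, which his analysis did not cover. He also asked for natural problems on which his qualitative predictions fail.

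The multifold question matters because the test term is the only part of the bound that argues against small test sets. In $k$-fold cross validation every example is tested, so one may hope to replace $t=m/k$ by something closer to $m$. The tradeoff would then disappear, and leave-one-out would be the method of choice.

For stable learners there is much support for this hope. Leave-one-out is risk consistent for the lasso under suitable conditions [6], and additional folds reduce variance in least-squares density estimation [1, 11]. Shao's inconsistency theorem [17] concerns a few superfluous variables, whose cost in prediction vanishes. On the other side, Breiman and Spector [3] found experimentally that leave-one-out can select worse models than ten-fold cross validation. Kearns and Ron [9] constructed training error minimizers with inaccurate leave-one-out estimates. Nachum, Urbanke and Weinberger [12, 13] gave lower bounds on the mean squared error of the $k$-fold estimate, including algorithms for which it has the order of a single split. These lower bounds concern estimating the error of one algorithm.

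Here we determine which model is *selected*, on a natural problem, under any tie-breaking rule. Cross validation passes from trivial to perfect generalization when the capacity of one test set, viewed as $t$ uses of the noisy label channel, reaches $\log_2 m$ bits. The number of splits plays no role.

The cause is an accidental fit. Among the many overly complex classes, a few contain a hypothesis that fits the noise better than all its rivals by about $\log m$ examples. Deleting a small test set does not unseat it. Nearly every split therefore returns this hypothesis, and cross validation reports its training error.

Isolated minimizers are familiar from the random energy model [5] and the binary perceptron [10]. Our counting argument is a truncated second moment calculation, related to those used for sparse recovery and sparse regression codes [16, 19]. It must be accurate enough to find events of probability nearly $1/m$ among nearly $m$ nested classes.

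## 2 THE FORMALISM

Hypotheses and labels take values in $\{-1,1\}$. We receive $m$ independent examples $(x_i,y_i)$, labeled by a target $f$ with independent noise at rate $\eta$. The generalization error is $\epsilon_g(h)=\Pr_x[h(x)\ne f(x)]$. We write $\mu=1-2\eta$, so that $E[yh(x)]=\mu(1-2\epsilon_g(h))$.

Given classes $H_1\subset\dots\subset H_m$, let $h_d$ minimize the training error over $H_d$. For $I\subset[m]$, let $h_d^I$ minimize it on the examples outside $I$. Ties are broken by any rule that does not look at the withheld examples.

A *scheme* is a probability distribution $\nu$ on subsets $I\subset[m]$ of size $t\le m/2$, chosen independently of the data. Cross validation selects any $\hat d$ maximizing
$$\mathrm{score}(d)=E_{I\sim\nu}\Big[\frac1t\sum_{i\in I}y_ih_d^I(x_i)\Big],$$
which is equivalent to minimizing the average test error. We evaluate both the retrained hypothesis $h_{\hat d}$ and the hypothesis from a random split, whose error is
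$$\epsilon_{cv}=E_{I\sim\nu}[\epsilon_g(h^I_{\hat d})].$$
When $\nu$ is a point mass, $\epsilon_{cv}$ is the quantity studied in [7], with test fraction $\gamma=t/m$.

Put $\pi_i=\nu(i\in I)/t$. A scheme is *balanced* if every $\pi_i=1/m$. Leave-one-out, $k$-fold, repeated $k$-fold and exhaustive leave-$t$-out are all balanced. "With high probability" means with probability tending to 1 as $m\to\infty$.

**The Unit-Weight Perceptron Problem.** The input is standard Gaussian in $\mathbb R^N$, with $N=\lceil m^\kappa\rceil$. For nonempty $A\subset[N]$ let
$$h_A(x)=\mathrm{sign}\Big(\sum_{a\in A}x_a\Big),\qquad H_d=\{h_A:|A|\le d\}.$$
The target is $f=h_T$ with $|T|=s$. The inputs and target are those of the perceptron problem in [7], whose classes allow real weights.

We measure capacity in nats:
$$C(x)=\tfrac12\big[(1+x)\ln(1+x)+(1-x)\ln(1-x)\big]=\sum_{n\ge1}\frac{x^{2n}}{2n(2n-1)}.$$
Thus $x^2/2\le C(x)\le x^2$, and $t^*=\ln m/C(\mu)$.

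## 3 THE BOUND AND THE THRESHOLD

The single-split bound extends to every scheme by a known convexity argument [2, 18]. We record it with its constant.

**Theorem 1** *For any classes, target, input distribution and scheme, and any fixed $d$, with probability at least $1-\delta$,*
$$\mu\,\epsilon_{cv}\le\mu\,E_{I\sim\nu}[\epsilon_g(h^I_d)]+\sqrt{\frac{\ln(2m/\delta)}{2t}}+\sqrt{\frac{\ln(2/\delta)}{2t}}.\tag{1}$$

**Proof:** Let $\Delta_{d,I}$ be $\eta+\mu\epsilon_g(h_d^I)$ minus the test error of $h_d^I$ on $I$. Hoeffding's lemma gives $Ee^{a\Delta_{d,I}}\le e^{a^2/(8t)}$. By Jensen's inequality, the same holds for the $\nu$-average of $\Delta_{d,I}$. Apply the resulting upper tail bound to all $m$ classes, and the lower tail bound to the fixed $d$. ∎

This proof discards any benefit of averaging. Our main result shows that there may be none to discard.

**Theorem 2** *Fix $s\ge1$ and $\eta_0>0$. There is a $\kappa_0$ such that the following holds for the unit-weight perceptron problem, for all fixed $\kappa\ge\kappa_0$ and $\xi\in(0,1)$. Let $\eta\in[\eta_0,1/2)$, possibly depending on $m$, satisfy $\mu\ge m^{-o(1)}$.*

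*(a) If $t\le(1-\xi)t^*$, and either the scheme is balanced or $t\mu^2\to\infty$, then $\epsilon_g(h_{\hat d})$ and $\epsilon_{cv}$ tend to $1/2$ in probability.*

*(b) If $t\ge(1+\xi)t^*$, then for any scheme $h_{\hat d}=f$ with high probability, and $\epsilon_{cv}\to0$ in probability.*

For fixed $\eta$, the critical number of folds is therefore $mC(\mu)/\ln m$. At the noise rate $0.3$ used in the experiments of [7], $t^*\approx8.4\log_2m$.

**Corollary 3** *Let $\ln m\ll t\le m^{o(1)}$, and fix $\xi\in(0,1)$. There is a unit-weight perceptron problem on which, for every scheme with test size $t$,*
$$\mu\,\epsilon_{cv}\ge\mu\,E_{I\sim\nu}[\epsilon_g(h^I_s)]+(1-\xi)\sqrt{\frac{\ln m}{2t}}$$
*with high probability.*

**Proof:** Take $\mu=(1-\xi/2)\sqrt{2\ln m/t}$. Then $tC(\mu)\sim(1-\xi/2)^2\ln m$, so $\epsilon_{cv}\to1/2$ by Theorem 2(a). By Lemma 1 below, $E_{I\sim\nu}[\epsilon_g(h_s^I)]\to0$. ∎

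The next three sections prove Theorem 2. Throughout, $m$ is large, and $c$ denotes positive constants that may depend on $\eta_0$ and $s$. In Section 6 they may also depend on $\xi$. They never depend on $\kappa$, which we take to be at least $s+5$.

## 4 SMALL AND LARGE HYPOTHESES

We identify $h_A$ with the pair $(U,B)$, where $U=A\cap T$ and $B=A\setminus T$. Let $N'=N-s$. Since
$$\epsilon_g(h_A)=\frac1\pi\cos^{-1}\frac{|U|}{\sqrt{|A|s}},$$
every $h\ne f$ has $\epsilon_g(h)\ge c_1$ for some $c_1=c_1(s)>0$. Put
$$j_0=\frac{c_1^2\mu^2m}{16\ln N},\qquad j_1=\frac{8\mu^2m}{\ln N}.$$
Both are $m^{1-o(1)}$. Call $h$ *large* if $|B|\ge j_0$, and *small* otherwise. A large $h$ has $1/2-m^{-0.4}\le\epsilon_g(h)\le1/2$. From now on $R\subset[m]$ denotes a set of $n\ge m/2$ examples.

**Lemma 1** *For fixed $R$, the following hold with probability at least $1-e^{-c\mu^2m}$. The target makes fewer errors on $R$ than any other small hypothesis. For each $d<s$, every minimizer over $H_d$ on $R$ has $B=\emptyset$.*

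**Proof:** By Hoeffding's inequality, a given $h\ne f$ does as well as $f$ with probability at most $e^{-c_1^2\mu^2m/4}$. There are at most $2^s(N+1)^{j_0}$ small hypotheses, which proves the first claim. For $d<s$, each member of $H_d$ with $B\neq\emptyset$ has generalization error exceeding that of a $d$-element subset of $T$ by a constant. The same argument applies. ∎

So for $d\ge s$, a minimizer is either the target or large. To study large hypotheses we condition on $\Omega$, which consists of all labels and all input coordinates in $T$. Let $b_i^U=y_i\sum_{a\in U}x_{ia}$. We assume two properties of $\Omega$, both true with high probability:

- $|x_{ia}|\le\ln m$ for all $i$ and all $a\in T$.
- For all $U\ne U'$, at least $m/10$ examples have $|b_i^U-b_i^{U'}|\ge1$.

*Probabilities in Lemmas 2–4 are conditional on such an $\Omega$.* The variables $z_{ia}=y_ix_{ia}$, for $a\notin T$, are then independent standard Gaussians. For $h=(U,B)$ put
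$$\sigma_i=y_ih(x_i)=\mathrm{sign}\Big(b_i^U+\sum_{a\in B}z_{ia}\Big),\qquad e_i=\frac{1-\sigma_i}2.$$
The $\sigma_i$ are independent. If $h$ is large, then $|E\sigma_i|\le\beta$, where $\beta=s\ln m/\sqrt{j_0}=m^{-1/2+o(1)}$.

Let $F_h(R,w)$ be the probability that $h$ makes at most $w$ errors on $R$. The *level* of $(R,w)$ is $\lambda=1-2w/n$. We consider only integers $w$ with
$$\mu/2\le\lambda\le\min(2\mu,\,1-\eta_0).\tag{2}$$

**Lemma 2** *Let $h$ be large, and let $r_0=(1-\lambda)/(1+\lambda)$.*

*(i) For $i\in R$ and $e\in\{0,1\}$,*
$$\frac{F_h(R,w-1)}{F_h(R,w)}=r_0+O(m^{-1/3}),\qquad\frac{F_h(R\setminus i,\,w-e)}{F_h(R,w)}=1+(-1)^e\lambda+O(m^{-1/3}).$$

*(ii) The function $Q_h(r)=r^{-w}\prod_{i\in R}Er^{e_i}$ is minimized at some $r_h=r_0+O(\beta)$, and*
$$F_h(R,w)\le Q_h(r_h)\le(m+1)F_h(R,w),\qquad\ln F_h(R,w)=-nC(\lambda)+O(m^{2/3}).$$

**Proof:** Let $P(v)$ be the probability of exactly $v$ errors. The odds of an error on each example are $1+O(\beta)$, so double counting gives
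$$vP(v)=(n-v+1)(1+O(\beta))P(v-1).$$
Hence $P(v-1)/P(v)\le1-\mu/4$ for $v\le w$, and the terms with $v<w-\sqrt m$ contribute a superpolynomially small share of $F_h$. On the remaining terms the ratio is $r_0+O(m^{-1/3})$. This proves the first estimate. The second follows by applying the first to $R\setminus i$ and using
$$F_h(R,w)=(\tfrac12+O(\beta))\big(F_h(R\setminus i,w)+F_h(R\setminus i,w-1)\big).$$

For (ii), tilt the law of each $e_i$ by $r^{e_i}$. The minimizer $r_h$ is the value at which the tilted mean of $\sum e_i$ is $w$, so $r_h=r_0+O(\beta)<1$. The inequality $F_h\le Q_h(r_h)$ is Chernoff's bound. A sum of independent Bernoulli variables with integer mean has its mode at the mean [4]. The tilted probability of $w$, which equals $P(w)/Q_h(r_h)$, is therefore at least $1/(m+1)$. Finally, $\ln Q_h(r_h)=-nC(\lambda)+O(m\beta)$. ∎

**Lemma 3** *Let $h,h'$ be large, let $\rho=\sum_{i\in R}\Pr[\sigma_i\ne\sigma'_i]$, and let $0\le u\le m^{o(1)}$. The probability that both make at most $w+u$ errors on $R$ is at most*
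$$\sqrt{F_h(R,w)F_{h'}(R,w)}\;\exp\big(m^{o(1)}-c\mu^2\rho\big).$$

**Proof:** The probability is at most $r_0^{-w-u}\prod_iEr_0^{(e_i+e_i')/2}$. Put $a_i=Er_0^{e_i}$ and $a'_i=Er_0^{e'_i}$. These lie in $[1/3,1]$ and differ by $O(\beta)$. The $i$th factor equals
$$\tfrac12(a_i+a_i')-\tfrac12(1-\sqrt{r_0})^2\Pr[\sigma_i\ne\sigma_i'],$$
which is at most $\sqrt{a_ia'_i}\exp(O(\beta^2)-c\mu^2\Pr[\sigma_i\ne\sigma_i'])$.

As a function of $\ln r$, $\ln Q_h$ has second derivative at most $m$. Hence $Q_h(r_0)\le Q_h(r_h)e^{O(m\beta^2)}$, and likewise for $h'$. Now use Lemma 2(ii) and $m\beta^2=m^{o(1)}$. ∎

## 5 COUNTING ACCIDENTAL FITS

Fix $R$. A *type* is a triple $\alpha=(U,j,w)$ with $j_0\le j\le j_1$ and level satisfying (2). Its hypotheses are the $(U,B)$ with $|B|=j$. Such a hypothesis *fits* if it makes at most $w$ errors on $R$. Let $F_\alpha$ be the probability of this, and let $M_\alpha=\binom{N'}jF_\alpha$ be the expected number of fits. The type is *admissible* if $M_\alpha\ge1/m$.

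We discard fits that are largely explained by a subset of their inputs. For $0<k<j$ put
$$\bar k=\min(k,j-k),\qquad\Lambda_k=\binom{N'}km^{-(s+4)\bar k}.$$
For $K\subset B$, let $z_K$ denote the columns of $z$ indexed by $K$, and let
$$L_K=\Pr[h\text{ fits}\mid z_K]/F_\alpha.$$
We call $h$ a *clean fit* if it fits and $L_K\le\Lambda_{|K|}$ for every nonempty proper subset $K$ of $B$.

**Lemma 4** *If $\kappa\ge\kappa_0(\eta_0,s)$, the following hold for every $h=(U,B)$ of an admissible type $\alpha$.*

*(i) The probability that $h$ is a clean fit is $(1-O(1/m))F_\alpha$.*

*(ii) Let $j'\le j+s$. Suppose that to each $B'$ of size $j'$ is attached an event $G(B')$, determined by $z_{B'}$, and that these events are equally likely. Then*
$$\sum_{B'\not\supseteq B}\Pr[h\text{ is a clean fit and }G(B')]\le(1+O(1/m))\,F_\alpha\sum_{B'}\Pr[G(B')].$$

*(iii) For admissible types with distinct values of $j$ and $M=\sum_\alpha M_\alpha\to\infty$, the total number $Z$ of clean fits satisfies $Z/M\to1$ in probability.*

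**Proof:** For (i), there are at most $m^{\bar k}$ subsets $K$ of size $k$. It suffices to show that each satisfies
$$\Pr[L_K>\Lambda_k\mid h\text{ fits}]\le m^{-2\bar k}.\tag{3}$$
Let $c_2\le1/2$ be a small constant, and put $l=j-k$.

*Case 1: $l\le c_2j$.* Form $h'$ by replacing the $l$ inputs in $B\setminus K$ by unused inputs outside $T$. On each example, the common part of the two sums lies in $(-\sqrt l,\sqrt l)$ with probability at least $c\sqrt{l/j}$. With constant probability, the remaining parts lie on opposite sides of this interval. So $\rho\ge cm\sqrt{l/j}$, and Lemma 3 gives
$$E[F_\alpha L_K\mid h\text{ fits}]=\Pr[h'\text{ fits}\mid h\text{ fits}]\le\exp\big(m^{o(1)}-c\mu^2m\sqrt{l/j}\big).$$
Admissibility gives $F_\alpha\Lambda_k\ge M_\alpha N^{-l}m^{-(s+4)l}\ge N^{-2l}$. Since $j\le j_1$, we also have
$$l\ln N\le8\sqrt{c_2}\,\mu^2m\sqrt{l/j},\qquad\mu^2m\sqrt{l/j}\ge m^{1/2-o(1)}.$$
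For small $c_2$, Markov's inequality therefore bounds the left side of (3) by $N^{-l}$.

*Case 2: $q=k/j<1-c_2$.* Put $\lambda'=(1-r_h)/(1+r_h)=\lambda+O(\beta)$, so that $r_h^{e_i}$ is proportional to $1+\lambda'\sigma_i$. The conditional Chernoff bound and Lemma 2(ii) give
$$L_K\le(m+1)\prod_{i\in R}\ell_i,\qquad\ell_i=\frac{1+\lambda'E[\sigma_i\mid z_K]}{1+\lambda'E\sigma_i}.$$
The $\ell_i$ are independent with mean 1. The left side of (3) equals $E[L_K;\,L_K>\Lambda_k]$. For $0<\theta<1$ it is therefore at most
$$(m+1)^2\Lambda_k^{-\theta}\prod_iE\ell_i^{1+\theta}.\tag{4}$$

Let $g(x)=2\Phi(x/\sqrt{1-q})-1$, with $\Phi$ the normal distribution function. Then $E[\sigma_i\mid z_K]=g(\sqrt q\,W+b_i^U/\sqrt j)$ for a standard Gaussian $W$.

Suppose first that $b_i^U=0$. Then $\ell_i=1+\lambda'V$, where $V=g(\sqrt q\,W)$ is symmetric, $|V|\le1$, and
$$EV^2=\frac2\pi\sin^{-1}q\le(1-c_3)q.$$
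Here $c_3>0$ depends only on $c_2$, by strict convexity of $\sin^{-1}$. For $v\ge1$ we have $0\le\binom{1+\theta}{2v}\le\frac{\theta(1+\theta)}{2v(2v-1)}$. The binomial series and the series for $C$ thus give
$$E(1+\lambda'V)^{1+\theta}\le1+\theta(1+\theta)(1-c_3)\,q\,C(\lambda').$$

A nonzero $b_i^U$ changes this expectation by $O(\beta q)$. To see this, note that $g'$ and $g''$ are bounded. So $\ell_i-1-\lambda'V$ is a centered, $O(\beta\sqrt q)$-Lipschitz function of $W$, and has $L^2$ norm $O(\beta\sqrt q)$. Both $\ell_i-1$ and $\lambda'V$ are centered with $L^2$ norm $O(\sqrt q)$. The function $(1+x)^{1+\theta}-(1+\theta)x$ has derivative at most $2|x|$ in absolute value on $x\ge-1$, so Cauchy–Schwarz gives the claim.

Take $\theta=c_3/2$. Since $\beta=o(\mu^2)$,
$$\sum_i\ln E\ell_i^{1+\theta}\le\theta(1-c_3/2)\,qnC(\lambda).$$
On the other hand, concavity in $k$, admissibility and Lemma 2(ii) give
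$$\ln\binom{N'}k\ge q\ln\binom{N'}j\ge(1-o(1))\,qnC(\lambda).$$
Since $j\le j_1$, we have $qnC(\lambda)\ge k\ln N/128$. So (4) is at most $(m+1)^2m^{(s+4)k}N^{-ck}$. This proves (3) once $\kappa_0$ is large enough.

For (ii), let $K=B\cap B'$ have size $k<j$. Given $z_K$, the event that $h$ fits is independent of $G(B')$. The summand is therefore at most $\Lambda_kF_\alpha\Pr[G(B')]$, where $\Lambda_0=1$. For $k\ge1$, the fraction of sets $B'$ meeting $B$ in $k$ elements is at most
$$\binom jk\binom{j'}k\Big/\binom{N'}k\le m^{(s+2)\bar k}\Big/\binom{N'}k=m^{-2\bar k}/\Lambda_k.$$
Summing over $k$ proves (ii).

For (iii), part (i) gives $EZ=(1-O(1/m))M$. In any pair of distinct hypotheses being counted, take $h$ to be one with the larger or equal $j$. Then $B'\not\supseteq B$, so (ii) gives $EZ^2\le M+(1+O(1/m))M^2$. Apply Chebyshev's inequality. ∎

For later use, let $M_d(R,w)$ be the sum of $F_h(R,w)$ over all large $h\in H_d$. The next lemma locates the class at which the target stops winning.

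**Lemma 5** *Suppose $t\mu^2\to\infty$. There is an integer $d_1>s$, determined by $\Omega$, with the following properties.*

*(i) With high probability, $h_d=f$ for all $s\le d<d_1$.*

*(ii) Uniformly over fixed $I$, with high probability $h_d^I$ is large for all $d\ge d_1$.*

**Proof:** Let $w_f$ be the number of errors of $f$. Its level is $\mu+O(m^{-1/3})$ with high probability. Let $\omega=1/\min(t\mu^2,\ln m)$, and let $d_1$ be the least $d$ with $M_d([m],w_f)\ge\omega$. Lemma 2(ii) shows that $j_0\le d_1\le j_1$. Since $\omega\to0$, Markov's inequality and Lemma 1 give (i).

For (ii), delete the examples of $I$ one at a time, lowering $w$ whenever $f$ errs on the deleted example. With high probability all intermediate levels are $\mu+O(m^{-1/3})$. Finally lower $w$ once more, obtaining $w'$. By Lemma 2(i),
$$M_{d_1}(I^c,w')\ge c\,\omega\,e^{-O(tm^{-1/3})}\prod_{i\in I}\big(1+\mu y_if(x_i)\big).$$
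The logarithm of the product has mean $tC(\mu)\ge t\mu^2/2$ and variance $O(t\mu^2)$. So with high probability the right side is at least $\omega e^{t\mu^2/4}$, which tends to infinity.

Keep the $U$ contributing most to $M_{d_1}(I^c,w')$, and discard its inadmissible types, which contribute at most 1. By Lemma 4(iii), with high probability some member of $H_{d_1}$ makes fewer errors than $f$ on $I^c$. Lemma 1 completes the proof. ∎

## 6 THE PROOF OF THE THRESHOLD

**Below the Threshold.** Under the assumptions of part (a), $t\le m^{o(1)}$ and $\sum_i\pi_i^2=o(\mu^2)$. For any hypothesis put $Y_h=\sum_i\pi_iy_ih(x_i)$. Choose a constant $\delta>0$ small enough that $(1+4\delta)\mu$ satisfies (2) and
$$tC((1+3\delta)\mu)\le(1-\xi/2)\ln m.$$
We condition on $\Omega$ in Steps 1–3, and take $R=[m]$.

*Step 1: an unusually good fit exists.* Let $\mathcal D$ consist of the multiples $d\le m$ of $s+1$ for which
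$$mC((1+\delta)\mu)\le\ln\binom{N'}d\le mC((1+2\delta)\mu).$$
Then $|\mathcal D|=m^{1-o(1)}$, and $j_0+s\le d\le j_1$ on $\mathcal D$.

Put $p=m^{-1+\xi/8}$, and let $w_d$ be the largest $w$ with $M_d([m],w)\le p$. By Lemma 2(ii), its level lies between $(1+\delta/2)\mu$ and $(1+3\delta)\mu$. By Lemma 2(i), $M_d([m],w_d)\ge cp$.

Increasing $j$ by one changes each error probability by a factor $1+O(\beta/j)$, and hence changes $F_\alpha$ by a factor $1+o(1)$. It therefore more than doubles $M_\alpha$. So the types with $|U|+j=d$ carry at least half of $M_d([m],w_d)$, and one of them has $M_\alpha\ge cp$.

Choose one such type for each $d\in\mathcal D$. These types are admissible and have distinct $j$. Their total mean is $M\ge m^{\xi/8-o(1)}$. By Lemma 4(iii), with high probability they yield at least $M/2$ clean fits.

In the next two steps, fix $h=(U,B)$ of the type $\alpha$ chosen for $d$. Write $w=w_d$, and let $\lambda$ be its level.

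*Step 2: the fit scores well on the test sets.* Iterating Lemma 2(i) shows that for every large $h'$, every $I$ and every $0\le e\le t$,
$$F_{h'}(I^c,w-e)=(1+o(1))\,J(e)\,F_{h'}([m],w),\qquad J(e)=(1+\lambda)^{t-e}(1-\lambda)^e.\tag{5}$$
Consequently, given that $h$ fits, the law of $(\sigma_i)_{i\in I}$ is within a factor $1+o(1)$ of that of independent signs with mean $\lambda$. For one or two examples, the corresponding factor is $1+O(m^{-1/3})$.

Given that $h$ fits, $Y_h$ thus has mean $\lambda+O(m^{-1/3})$ and variance at most $\sum\pi_i^2+O(m^{-1/3})=o(\mu^2)$. Hence
$$\Pr[h\text{ fits and }Y_h<(1+\delta/3)\mu]=o(F_\alpha).\tag{6}$$

*Step 3: the fit survives deletion of a test set.* Call $h'\in H_d\setminus\{h\}$ a *rival on $I$* if it makes no more errors than $h$ on $I^c$. We claim that for each $I$,
$$\Pr[h\text{ is a clean fit with a large rival on }I]\le m^{-c}F_\alpha.\tag{7}$$

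Let $e_0$ be the least $e\ge0$ with $J(e)\le m^{1-\xi/4}$. For independent signs with mean $\lambda$, $\ln J$ is a sum of $t$ terms of size $O(\mu)$, with mean $tC(\lambda)\le(1-\xi/2)\ln m$. Also $t\mu^2\le2\ln m$. By Hoeffding's inequality and Step 2, the probability that $h$ fits with fewer than $e_0$ errors on $I$ is at most $m^{-c}F_\alpha$.

If $h$ fits with at least $e_0$ errors on $I$, any rival $h'=(U',B')$ makes at most $w-e_0$ errors on $I^c$. By (5), the expected number of large members of $H_d$ doing so is at most
$$2m^{1-\xi/4}p=2m^{-\xi/8}.$$
Apply Lemma 4(ii) for each $U'$ and each size of $B'$. The rivals with $B'\not\supseteq B$ then contribute $O(m^{-\xi/8})F_\alpha$ to (7).

There remain at most $2^s(N+1)^s$ possible rivals with $B'\supseteq B$. Each has $F_{h'}([m],w)\le p/\binom{N'}j=O(F_\alpha)$. The sums defining $h$ and $h'$ share a Gaussian part of variance $j$. On at least $m/10$ examples, their remaining parts are, with constant probability, of size $O(\ln m)$ and at least 1 apart. If $B'\ne B$, this is because of the extra Gaussian inputs. If $B'=B$, it is the second property of $\Omega$.

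Thus $\rho\ge cm/\sqrt j$. A rival of a fit makes at most $w+t$ errors in all. By Lemma 3, these rivals together contribute at most $e^{-m^{1/3}}F_\alpha$. This proves (7).

*Step 4: cross validation is misled.* Call a clean fit *spoiled* if $Y_h<(1+\delta/3)\mu$, or if the test sets on which it has a large rival have $\nu$-measure above $\delta\mu/24$. By (6), (7), Markov's inequality and $\mu\ge m^{-o(1)}$, the expected number of spoiled clean fits is $o(M)$. By Step 1, an unspoiled one exists with high probability.

By Lemma 1, with high probability every small hypothesis makes at least as many errors as $f$, which makes more than $w_d+t$ for every $d\in\mathcal D$. So there are no small rivals. The unspoiled fit is therefore the unique minimizer on all but a $\delta\mu/24$ fraction of the splits. It follows that
$$\mathrm{score}(\hat d)\ge(1+\delta/4)\mu.\tag{8}$$

For every $d$ and $I$, the hypothesis $h_d^I$ makes at least as many errors on $I$ as $h_d$ does. Otherwise it would beat $h_d$ on the whole sample. Hence $Y_{h_{\hat d}}\ge\mathrm{score}(\hat d)$.

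By Chebyshev's inequality, the boundedly many hypotheses with $B=\emptyset$ all have $Y_h\le(1+\delta/8)\mu$ with high probability. By (8), $h_{\hat d}$ is not among them. By Lemma 1 it is large, so $\epsilon_g(h_{\hat d})\to1/2$.

It remains to treat $\epsilon_{cv}$. If the scheme is balanced, $(1-Y_h)/2$ is the training error of $h$. Then $h_{\hat d}$ beats every small hypothesis by more than $t$ errors, so every $h^I_{\hat d}$ is large. If instead $t\mu^2\to\infty$, then $\hat d\ge d_1$ by Lemma 5(i). By Lemma 5(ii), $h^I_{\hat d}$ is large outside a set of splits of vanishing $\nu$-measure. In both cases $\epsilon_{cv}\to1/2$. This proves (a).

**Above the Threshold.** Now $t\mu^2\ge\ln m$. Choose a constant $\delta>0$ with
$$tC((1-\delta)\mu)\ge(1+\xi/2)\ln m.$$
Let $Y_{d,I}$ and $Y_{f,I}$ be the averages of $y_ih_d^I(x_i)$ and $y_if(x_i)$ over $i\in I$.

The hypothesis $h_d^I$ is independent of the examples in $I$. If it is large, Chernoff's bound shows that $Y_{d,I}>(1-\delta)\mu$ has conditional probability at most
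$$(1+2m^{-0.4})^t\,e^{-tC((1-\delta)\mu)}\le m^{-1-\xi/4}.$$
Let $X_I$ indicate that this happens for some large $h_d^I$ with $d\le m$, or that the conclusion of Lemma 1 fails on $I^c$. Then $EX_I=o(\mu)$. For all $d\ge s$,
$$Y_{d,I}\le\mu-\delta\mu\,\mathbf 1[h_d^I\ne f]+X_I+|Y_{f,I}-\mu|.$$
The last two terms do not depend on $d$, and have expectation $o(\mu)$. Put $\varphi(d)=\nu\{I:h_d^I\ne f\}$. Averaging over $I$ shows that with high probability, simultaneously for all $d\ge s$,
$$\mathrm{score}(d)\le\mu-\delta\mu\,\varphi(d)+o(\mu).\tag{9}$$

By Lemma 1 and $t^{-1/2}=o(\mu)$, with high probability $\mathrm{score}(s)=\mu+o(\mu)$. Each of the boundedly many $d<s$ has $\mathrm{score}(d)\le(1-2c_1)\mu+o(\mu)$ with high probability. So $\hat d\ge s$, and (9) forces $\varphi(\hat d)\to0$. Hence $\epsilon_{cv}\to0$.

By Lemma 5(ii), $\min_{d\ge d_1}\varphi(d)\to1$ in probability. Therefore $\hat d<d_1$ with high probability, and Lemma 5(i) gives $h_{\hat d}=f$. This proves (b), and with it Theorem 2. ∎

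## 7 COMPLEX TARGETS AND FIXED SPLITS

Theorem 2 describes test sets that are too small. We now consider test sets that are too large. Kearns' property (C) predicts that one fixed $\gamma$ is nearly optimal over a wide range of target complexities, and he suggested looking for exceptions among learning curves that depart from power laws [7]; see also [8]. The same structure supplies an exception. The proof uses established techniques for all-or-nothing transitions in sparse recovery [14, 15, 16].

**Theorem 4** *Fix $\eta\in(0,1/2)$, $\kappa>1$ and $a,\gamma\in(0,1)$. Let $T$ be uniformly random of size $s\sim amC(\mu)/((\kappa-1)\ln m)$, and use a single split with $t=\lfloor\gamma m\rfloor$, here allowing $\gamma>1/2$. If $\gamma<1-a$, then $\epsilon_{cv}\to0$ in probability. If $\gamma>1-a$, then $E\epsilon_{cv}\to1/2$.*

So for every fixed $\gamma$ there is a target complexity at which $\gamma$ gives trivial error, while a smaller test fraction gives vanishing error.

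**Proof:** Write $C=C(\mu)$, so that $\ln\binom Ns\sim amC$. First suppose we train on $n\sim(1+\delta)am$ examples, for a constant $\delta>0$.

Consider $h=(U,B)\in H_s$ with $|U|=qs$, and let $v(x)=E[h(x)\mid x_U]$. By Gibbs' inequality, $E\ln(1+\mu yv(x))$ is at most the mutual information between $y$ and $x_U$. The inputs in $T$ are independent and play symmetric roles, so this information is convex in $|U|$. It equals $C$ at $U=T$, and is therefore at most $qC$.

There are only $e^{o(m)}$ functions $v$. So with high probability, all of them satisfy
$$\prod_i\big(1+\mu y_iv(x_i)\big)\le e^{nqC+o(m)}.$$
The left side is the expectation of $\prod_i(1+\mu y_ih(x_i))$ given $\Omega$. For $h$ to do as well as $f$, the latter product must be at least $e^{nC-o(m)}$. This has conditional probability at most $e^{-(1-q)nC+o(m)}$.

For each $U$, there are at most $e^{(1-q)amC+o(m)}$ choices of $B$. A union bound excludes all $q$ bounded away from 1. The minimizer over $H_s$ thus contains a $1-o(1)$ fraction of $T$, and its generalization error tends to 0. Theorem 1, whose proof holds for all $t<m$, now gives the first claim.

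For the second claim, the recovery just shown implies that $n$ examples carry at least $amC-o(m)$ nats of information about $T$. By the chain rule this information equals $\sum_{i\le n}(C-G_i)$, where $G_i$ is $\ln2$ minus the entropy of $y_i$ given $x_i$ and the earlier examples. Hence
$$\sum_{i\le n}G_i\le\delta amC+o(m).$$
The $G_i$ are nonnegative and nondecreasing, and $\delta$ is arbitrary. So $G_{\lceil a'm\rceil+1}\to0$ for every $a'<a$. By Pinsker's inequality, any learner with $\lceil a'm\rceil$ examples has expected error at least $1/2-o(1)$.

Take $1-\gamma<a'<a$. Such a learner can train all $m$ hypotheses on $m-t$ examples, and use its remaining examples to match the best of them within $o(1)$. Hence $E\min_d\epsilon_g(h_d^I)\ge1/2-o(1)$. Every hypothesis in the structure has error at most $1/2$, which completes the proof. ∎

In summary, the test term in Kearns' bound is a real cost of multifold cross validation. On the unit-weight perceptron problem with a target of fixed size, no number of splits lowers the test set size that is needed. These results are asymptotic, and we have not optimized $\kappa_0$. The proof of Theorem 2 uses the discreteness of the weights to isolate the accidental fits. Whether the same threshold holds for real weights remains open.
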